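\documentclass[a4paper,12pt]{article}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\rE}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title{The Price of an Empirical Regularization Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
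Yabe and Maehara choose the scale of a variance-based regularizer from data, and obtain an error bound whose leading term does not depend on the size of the hypothesis space.
We ask whether a data-driven choice can match the scale that is \emph{best for the true distribution}, up to a remainder that is likewise independent of this size.
The answer is no, and we determine the smallest possible remainder.
Suppose that there are $K$ hypotheses, the best scale is used with $n\ge\log^5K$ samples, and the learner receives $m\le n$ additional samples.
The minimax remainder is then of order $\min\{\sqrt{\log K/n},\sqrt{\log\log K/m}\}$, even if the excess risk of the best scale is multiplied by an arbitrary constant.
Thus, without additional samples, no tuning method improves on the worst-case bound for unregularized empirical risk minimization.
With twice as many samples, $\log K$ falls to $\log\log K$, and no further.
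The upper bound is attained by minimizing the regularizer over $O(\log^2K)$ empirically reduced spaces, and requires neither convexity nor continuity of the regularization path.
For smooth losses in dimension $d$, the corresponding rate is $\min\{\sqrt{d/n},\sqrt{\log d/m}\}$.
\end{abstract}

\section{Introduction}
A regularized learning rule is specified only after its scale has been chosen.
We study this choice for the rule
\begin{align}
h_\lambda(x^n)\in\argmin_{h\in\cH}\ L(h;x^n)+\frac{\lambda}{\sqrt n}\,r_n(h;x^n), \label{eq:rule}
\end{align}
in which $L(\cdot;x^n)$ is the empirical risk on $n$ samples and $\cH$ contains at most $K$ hypotheses.
Our main example is variance-based regularization~\cite{MP}, where $r_n(h;x^n)$ is the sample standard deviation of the loss of $h$.

Uniform convergence suggests a scale of order $\sqrt{\log K}$.
This is much better than $\lambda=0$ for some distributions and much worse for others.
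Yabe and Maehara~\cite{YM} proposed to discard the hypotheses of large empirical risk and to compute the scale from those that remain.
The leading term of their asymptotic bound is free of the size of $\cH$.
In their experiments the method is close to the better of the regularized and unregularized rules across sample sizes.

Their theorems, however, do not compare the method with the actual performance of any other scale.
It is natural to ask for such a comparison. Is there a learner $\hat h$ that satisfies, for every distribution,
\begin{align}
\rE\,\cE(\hat h)\le A\,\inf_\lambda\rE\,\cE(h_\lambda(X^n))+\text{remainder}, \label{eq:oracle}
\end{align}
where $\cE$ is the excess risk, $A$ is a constant, and the remainder is $O(1/\sqrt n)$ regardless of $K$?
If not, does it help to give the learner $m$ more samples than its competitors?

\paragraph{Our contribution}
We show that, for every fixed $A\ge1$ and all $0\le m\le n$, the smallest possible remainder in \eqref{eq:oracle} has order
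\begin{align*}
\min\left\{\sqrt{\frac{\log K}{n}},\ \sqrt{\frac{\log\log K}{m}}\right\}.
\end{align*}
Here $K$ is large, and $\lambda$ ranges over $[0,\Lambda]$ for any $\Lambda$ between $\sqrt{\log K}$ and $\sqrt n/\log^2K$ (Theorem~\ref{thm:main}).
The result has three consequences.

First, when $m=0$, the remainder is as large as the worst-case excess risk of unregularized minimization.
This applies to hypothesis space reduction, cross-validation with refitting, and every other method.
It remains true if the only competitors are $\lambda=0$ and the scale of Maurer and Pontil, and even if one of these two returns an exactly optimal hypothesis with probability $0.99$ (Theorem~\ref{thm:two}).

Second, additional samples reduce the dependence on $K$ exponentially.
Among $O(\log^2K)$ candidates computed from the training data, one is nearly as good as the output of the best scale, for any bounded loss (Theorem~\ref{thm:upper}).
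The number of candidates does not depend on $n$ or $\Lambda$.

Third, the iterated logarithm is necessary.
Even with $2n$ samples, no learner satisfies \eqref{eq:oracle} with a remainder $O(1/\sqrt n)$ that is independent of $K$.

\paragraph{Related studies}
The guarantee of~\cite{MP} has been refined through convex surrogates~\cite{ND} and localized complexities~\cite{FS,XZ}.
These results bound the excess risk by the optimal variance and a complexity measure, rather than by the risk of the best scale.
Inequalities of the form \eqref{eq:oracle} are classical for validation over a finite grid; see~\cite{AC}.
For a continuum of scales they are known under entropy conditions on the family of estimators~\cite{LM}, under Lipschitz dependence on the scale~\cite{FengSimon}, and for special piecewise structure of the path~\cite{BKST}.
The path \eqref{eq:rule} is discontinuous, and a union bound over the hypotheses on it gives only $\sqrt{\log K/m}$.

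The closest negative result is due to Xiao et al.~\cite{Xiao}.
For two Gaussian arms, they show that no algorithm is within a constant factor of the best confidence adjustment on all instances.
That result leaves room for an additive remainder $O(1/\sqrt n)$, which is what we exclude.
Other lower bounds concern the accuracy of cross-validation estimates~\cite{KR,NUW}, black-box tests of an algorithm~\cite{LB}, or risk estimation in overparameterized problems~\cite{GNSW}.
Our lower bounds hold for all learners, against the explicit rules \eqref{eq:rule}, with $n$ much larger than $\log K$.

Several ingredients have earlier sources.
Minimizing a regularizer under a constraint on the fit is the residual method of inverse problems~\cite{GHS}, and our constraint sets are the reduced spaces of~\cite{YM} taken at many radii.
Lemma~\ref{lem:stable} is a finite-sample form of the principle of Caponnetto and Rakhlin~\cite{CR} that almost-minimizers of the empirical risk are close together; see also~\cite{KPR}.
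Lemma~\ref{lem:prior} uses sparse mixtures and a second-moment calculation, as in~\cite{Ingster,DJ}.

\section{Preliminary}
\subsection{Risk minimization problem}
Let $\ell:\cH\times\cX\to[0,1]$ be a known loss, and let $X,X_1,X_2,\dots$ be independent samples from an unknown distribution $\cP$ on $\cX$.
Following the notation of~\cite{YM}, we write
\begin{align*}
L^*(h)&:=\rE\,\ell(h,X), & L(h;x^n)&:=\frac1n\sum_{i=1}^n\ell(h,x_i),\\
V^*(h)&:=\Var\,\ell(h,X), & V_n(h;x^n)&:=\frac1{n-1}\sum_{i=1}^n\bigl(\ell(h,x_i)-L(h;x^n)\bigr)^2 .
\end{align*}
The excess risk is $\cE(h):=L^*(h)-L^*_{\min}$, where $L^*_{\min}:=\min_hL^*(h)$.
Unless stated otherwise, $r_n=\sqrt{V_n}$ in \eqref{eq:rule}.
All results hold for every way of breaking ties.

Logarithms are natural, $[N]:=\{1,\dots,N\}$, $x_\pm:=\max\{\pm x,0\}$, and $1/0:=\infty$.
The letters $c,C$ denote positive absolute constants whose values may change.

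\subsection{Existing study: scales from uniform bounds}
Maurer and Pontil~\cite[Theorem 15]{MP} use a scale of the form $\sqrt{18\log(CK/\delta)}$.
With probability at least $1-\delta$, it gives
\begin{align*}
\cE(h_\lambda(X^n))\le C\sqrt{\frac{V^*(h^*)\log(CK/\delta)}{n}}+\frac{C\log(CK/\delta)}{n},
\end{align*}
where $h^*$ minimizes $L^*$.
Yabe and Maehara~\cite{YM} replace $K$ by the size of a set of the form $\{h\mid L(h;x^n)\le\text{threshold}\}$.
For a smooth loss on a bounded subset of $\bR^d$ and a locally quadratic risk, their leading term is $\sqrt{8V^*(h^*)\log(c'n/\delta)/n}$ for $n\ge n_0$~\cite[Corollary 11]{YM}.
The constants $c'$ and $n_0$ depend on the distribution and on $d$.
We study bounds that are uniform in the distribution, so our lower bounds do not conflict with theirs.

\section{Main Results}
\subsection{Terminology}
A \emph{learner} is a possibly randomized map $\hat h:\cX^{n+m}\to\cH$.
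It may use its samples in any way, and need not return a solution of \eqref{eq:rule}.

\begin{df}\label{df:price}
For a set $\cS\subseteq[0,\infty)$ of scales and a factor $A\ge1$, the \emph{price} of the problem $(\cH,\ell)$ is
\begin{align*}
\inf_{\hat h}\ \sup_{\cP}\ \Bigl\{\rE\,\cE(\hat h(X^{n+m}))-A\inf_{\lambda\in\cS}\rE\,\cE(h_\lambda(X^n))\Bigr\}.
\end{align*}
Its supremum over all problems with $|\cH|\le K$ is denoted by $\Pi_A(K,\cS)$.
\end{df}

The price is non-increasing in $A$.
Unregularized minimization has expected excess risk at most $\sqrt{\log K/(2n)}$ by Hoeffding's maximal inequality, and hence
\begin{align}
\Pi_A(K,\cS)\le\sqrt{\log K/(2n)}. \label{eq:trivial}
\end{align}

\subsection{Nested hypothesis space reduction algorithm}
Put $\eta:=n^{-1/2}\log^{-3/2}K$ and $J:=\lceil2\log^2K\rceil$.
Algorithm~\ref{algo} forms the nested reduced spaces
\begin{align}
\cF_j(x^n):=\Bigl\{h\in\cH\Bigm|L(h;x^n)\le\min_{h'\in\cH}L(h';x^n)+j\eta\Bigr\},\qquad j=0,\dots,J. \label{eq:F}
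\end{align}
It keeps one hypothesis from each space and compares these on the additional samples.

\begin{algorithm}[ht]
\caption{Nested hypothesis space reduction}\label{algo}
\begin{algorithmic}[1]
\REQUIRE Samples $x_1,\dots,x_{n+m}$
\ENSURE Hypothesis $\hat h\in\cH$
\STATE Form $\cF_0(x^n),\dots,\cF_J(x^n)$ by \eqref{eq:F}
\STATE For each $j$, let $g_j$ minimize $r_n(\cdot;x^n)$ over $\cF_j(x^n)$
\STATE Return a $g_j$ that minimizes $\sum_{i=n+1}^{n+m}\ell(g_j,x_i)$
\end{algorithmic}
\end{algorithm}

\begin{rmk}
The algorithm can be made to output a scale.
To do so, intersect each $\cF_j$ with the path $\{h_\lambda(x^n)\mid0\le\lambda\le\Lambda\}$.
The proof of Theorem~\ref{thm:upper} applies unchanged to $\tilde h=h_\lambda$ with $\lambda\le\Lambda$.
As in~\cite{YM}, we count samples and do not address the cost of the minimizations.
\end{rmk}

\subsection{Theoretical analysis of the price}
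The first theorem allows an arbitrary data-dependent regularizer.

\begin{thm}\label{thm:upper}
Let $|\cH|\le K$, $3\le K\le e^n$, and $m\ge1$.
Let $r_n$ be any regularizer, let $r^*:\cH\to\bR$ be non-random, and put $\Delta_n:=\rE\max_h|r_n(h;X^n)-r^*(h)|$.
If $\lambda\ge0$ and $\tilde h=\tilde h(X^n)$ minimizes the objective in \eqref{eq:rule} to within $1/n$, then Algorithm~\ref{algo} satisfies
\begin{align*}
\rE L^*(\hat h)\le\rE L^*(\tilde h)+\sqrt{\frac{\log(2\log K)}{m}}+\frac{44}{\sqrt n}
+60\Bigl(\frac{\log K}{n}\Bigr)^{3/4}\Bigl(1+\sqrt{\lambda\sqrt n\,\Delta_n}\Bigr).
\end{align*}
\end{thm}

For a fixed regularizer such as a norm, $\Delta_n=0$ and all $\lambda\ge0$ are covered equally.
Our main result states that the better of this bound and \eqref{eq:trivial} is optimal.

\begin{thm}\label{thm:main}
For each $A\ge1$ there is $K_0(A)$ such that the following holds.
Let $K\ge K_0(A)$, $0\le m\le n$, and $\sqrt{\log K}\le\Lambda\le\sqrt n/\log^2K$. Then
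\begin{align*}
\frac{c\,\rho}{\log^{3/2}(2A)}\le\Pi_A(K,[0,\Lambda])\le C\rho,
\qquad\text{where}\quad
\rho:=\min\left\{\sqrt{\frac{\log K}{n}},\sqrt{\frac{\log\log K}{m}}\right\}.
\end{align*}
For $n\ge\log^5K$, the same bounds hold with $\cS=[0,\infty)$ if $\sqrt{V_n}$ is replaced by a known data-independent regularizer, over which the supremum in Definition~\ref{df:price} is also taken.
\end{thm}

The lower bound rests on two constructions.
The first produces a family of hypotheses in which the empirical minimizer is almost always good under one prior, while all hypotheses are bad under another.
The data cannot distinguish the priors, because only a few of the relevant hypotheses stand out from a large crowd of poor ones.
The second arranges $M\approx(\log K)^{1/8}$ groups of such families so that each group is selected by its own scale.
One group is good, and the learner must find out which. This accounts for the factor $\log M\asymp\log\log K$.

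The first construction alone settles the choice between no regularization and the scale of~\cite{MP}.
The hard problem is to select a coordinate of smallest mean, as in the experiments of~\cite{MP,YM}.

\begin{thm}\label{thm:two}
Let $n\ge25\log K$, $0\le m\le n$, and $\lambda_0\ge\sqrt{18\log K}$. Put $\rho':=\min\{\sqrt{\log K/n},1/\sqrt m\}$.

(i) For $K\ge K_0(A)$, we have $c\rho'/\log^{3/2}(2A)\le\Pi_A(K,\{0,\lambda_0\})\le\rho'$.

(ii) For $\delta\in(0,1/2]$ and $K\ge K_1(\delta)$, there is a problem with $|\cH|\le K$ with the following property. For every learner there are $\cP$ and $\lambda\in\{0,\lambda_0\}$ such that
\begin{align*}
\Pr\bigl[\cE(h_\lambda(X^n))=0\bigr]\ge1-\delta,\qquad
\Pr\left[\cE(\hat h(X^{n+m}))\ge\frac{c\,\rho'}{\log^{3/2}(1/\delta)}\right]\ge\frac13 .
\end{align*}
\end{thm}

Finally, we turn to the smooth finite-dimensional setting of~\cite[Assumption 6]{YM}.

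\begin{cor}\label{cor:dim}
Let $\cH$ be the unit ball of $\bR^d$.
Consider the losses $\ell:\bR^d\times\cX\to[0,1]$ that are twice differentiable in $h$, with gradient and Hessian of norm at most one.
Let $d\ge d_0(A)$, $0\le m\le n\le e^d$, and $\sqrt d\le\Lambda\le\sqrt n/(d\log n)^2$.
The largest price of such a loss for $\cS=[0,\Lambda]$ is, up to factors depending only on $A$,
\begin{align*}
\min\left\{\sqrt{d/n},\ \sqrt{(\log d)/m}\right\}.
\end{align*}
\end{cor}

These are worst-case statements.
The hard distributions depend on $n$, the hard losses in Corollary~\ref{cor:dim} are non-convex, and the threshold $K_0$ obtained in Theorem~\ref{thm:main} is very large.
We do not claim that the dependence on $A$ is sharp.

\appendix
\section{Proofs}
Throughout, $\kappa:=\sqrt{\log K}$ and $\beta:=\kappa/\sqrt n$.
We use the inequalities of Hoeffding, Bernstein, Efron--Stein, Pinsker, and Fano in their standard forms; see~\cite{BLM}.
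We also use the following bound.

\begin{lem}[{\cite[Theorem 10]{MP}}]\label{lem:var}
For $n\ge2$, $h\in\cH$, and $y>0$,
\begin{align*}
\Pr\left[\bigl|\sqrt{V_n(h;X^n)}-\sqrt{V^*(h)}\bigr|>\sqrt{2y/(n-1)}\right]\le2e^{-y}.
\end{align*}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\sigma(h,h')$ be the standard deviation of $\ell(h,X)-\ell(h',X)$.
This is a pseudometric on $\cH$ bounded by one.
We first show that almost-minimizers are close in $\sigma$.

\begin{lem}\label{lem:stable}
Let $\beta\le1$ and let $\psi:\cH\to\bR$ be non-random.
Let $h^\circ$ minimize $L(\cdot;X^n)+\psi$, with ties broken by a fixed order, and put
\begin{align*}
s(h):=L(h;X^n)+\psi(h)-L(h^\circ;X^n)-\psi(h^\circ).
\end{align*}
Then every $\cH$-valued statistic $g=g(X^n)$ satisfies $\rE\,\sigma(g,h^\circ)\le10\sqrt{\beta(1+n\rE s(g))}$.
\end{lem}

\begin{proof}
Put $Z_i(h):=L^*(h)-\ell(h,X_i)$ and
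\begin{align*}
G_t(h):=\sum_{i=1}^tZ_i(h)-n\bigl(L^*(h)+\psi(h)\bigr),\qquad\Phi_t:=\rE\max_hG_t(h).
\end{align*}
Then $h^\circ$ maximizes $G_n$, and $G_n(h^\circ)-G_n(g)=ns(g)$.
For an integer $q\ge1$, we bound $\Phi_{n+q}-\Phi_n$ from both sides.

Let $h^+$ maximize $G_{n+q}$, with ties broken by the fixed order.
It is a symmetric function of $X_1,\dots,X_{n+q}$, so
\begin{align}
\Phi_{n+q}-\Phi_n\le\rE\sum_{i=n+1}^{n+q}Z_i(h^+)=\frac{q}{n+q}\rE\sum_{i=1}^{n+q}Z_i(h^+)\le q\sqrt{\frac{\log K}{2(n+q)}}\le q\beta. \label{eq:up}
\end{align}
For the other side, let $W:=\sum_{i=n+1}^{n+q}(Z_i(g)-Z_i(h^\circ))$.
Restricting the maximum to $\{g,h^\circ\}$ gives $\max_hG_{n+q}(h)\ge G_{n+q}(h^\circ)+W_+-ns(g)$.
Since $\rE G_{n+q}(h^\circ)=\Phi_n$,
\begin{align}
\Phi_{n+q}-\Phi_n\ge\rE W_+-n\rE s(g). \label{eq:low}
\end{align}
Given $X^n$, the variable $W$ is a sum of independent centered terms bounded by $2$.
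Its variance is $v=q\sigma(g,h^\circ)^2$, and its fourth moment is at most $3v^2+4v$.
If $v\ge4$, H\"older's inequality gives $\rE[|W|\mid X^n]\ge v^{3/2}/(4v^2)^{1/2}=\sqrt v/2$.
Hence $\rE[W_+\mid X^n]\ge\sqrt v/4-1/2$ for all $v$.

Write $\omega:=1+n\rE s(g)$.
By \eqref{eq:up} and \eqref{eq:low}, $\sqrt q\,\rE\,\sigma(g,h^\circ)\le4q\beta+4\omega$.
The choice $q=\lceil\omega/\beta\rceil\le2\omega/\beta$ yields $\rE\,\sigma(g,h^\circ)\le(4\sqrt2+4)\sqrt{\beta\omega}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\xi\ge0$ be the smallest number such that, for all $h,h'\in\cH$,
\begin{align}
L^*(h)-L^*(h')\le L(h;X^n)-L(h';X^n)+2\beta\sigma(h,h')+\tfrac43\beta^2+\xi. \label{eq:bern}
\end{align}
Bernstein's inequality and a union bound over $K^2$ pairs give $\Pr[\xi>\sqrt{2y/n}+2y/(3n)]\le e^{-y}$ for $y>0$.
Thus $\rE\xi\le3/\sqrt n$.

We define a statistic $g$ in two cases.
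If $\tilde h\in\cF_J$, let $j$ be the least index with $\tilde h\in\cF_j$, and set $g:=g_j$. Then
\begin{align}
L(g;X^n)\le L(\tilde h;X^n)+\eta,\qquad r_n(g;X^n)\le r_n(\tilde h;X^n). \label{eq:dominate}
\end{align}
If $\tilde h\notin\cF_J$, set $g:=\tilde h$, so that \eqref{eq:dominate} again holds.
In this case $L(g_0;X^n)-L(\tilde h;X^n)\le-J\eta\le-2\beta$.
Apply \eqref{eq:bern} to $(g,\tilde h)$ in the first case, and to $(g_0,\tilde h)$ with $\sigma\le1$ in the second. In both cases,
\begin{align}
\min_jL^*(g_j)\le L^*(\tilde h)+\eta+2\beta\sigma(g,\tilde h)+\tfrac43\beta^2+\xi. \label{eq:cand}
\end{align}

Now use Lemma~\ref{lem:stable} with $\psi=\lambda r^*/\sqrt n$.
By \eqref{eq:dominate}, both $g$ and $\tilde h$ minimize the objective in \eqref{eq:rule} to within $\eta+1/n$.
Therefore $\rE s(g)$ and $\rE s(\tilde h)$ are at most $\eta+1/n+2\lambda\Delta_n/\sqrt n$, and the triangle inequality gives
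\begin{align*}
\rE\,\sigma(g,\tilde h)\le20\sqrt{\beta\bigl(2+n\eta+2\lambda\sqrt n\,\Delta_n\bigr)}.
\end{align*}
Since $\beta^3n\eta=1/n$, $\eta\le1/\sqrt n$, and $40\sqrt2+4/3\le60$, taking expectations in \eqref{eq:cand} gives
\begin{align*}
\rE\min_jL^*(g_j)\le\rE L^*(\tilde h)+\frac{44}{\sqrt n}+60\beta^{3/2}\Bigl(1+\sqrt{\lambda\sqrt n\,\Delta_n}\Bigr).
\end{align*}
The last $m$ samples are independent of the candidates.
By Hoeffding's maximal inequality, the selection step adds at most $\sqrt{\log(J+1)/(2m)}$ to the expected risk.
The theorem follows from $J+1\le(2\log K)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For $\theta\in[0,1]$, let $Q_\theta$ be the distribution on $\{-1,1\}$ with $Q_\theta(y)=e^{\theta y}/(2\cosh\theta)$.
Its mean is $\tanh\theta$.
On $[0,1]$ we have $\tanh'\theta\ge2/5$ and $5\theta^2/12\le\log\cosh\theta\le\theta^2/2$.

We shall use two priors $\pi_0,\pi_1$ on vectors $(\theta_1,\dots,\theta_N)$, specified by numbers $a_0,a_1,b$ and $p_0,p_1$.
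Under $\pi_\nu$ the coordinates are independent.
Coordinate $u$ is a \emph{contender}, with $\theta_u=a_\nu$, with probability $p_\nu$. Otherwise it is a \emph{decoy}, with $\theta_u=b$.
Given these parameters, let $S_1,\dots,S_N$ be independent, with $S_u$ the sum of $t$ independent draws from $Q_{\theta_u}$.
Write $P_{\nu,t}$ for the marginal law of $(S_1,\dots,S_N)$.

\begin{lem}\label{lem:prior}
There are absolute constants $T_0,c_0,C_0>0$ with the following property.
Let $T\ge T_0$ be an integer, let $b\in(0,1]$ and $k\ge1/b^2$, and put $\gamma:=c_0bT^{-3/2}$.
Then one can choose $N$ with $\log N\le kb^2+T$, numbers $0\le a_1<a_0=a_1+\gamma<b$, and $p_0,p_1$, such that for every integer $t\ge0$ with $|t-k|\le2/b^2$:

(i) $\KL(P_{1,t}\|P_{0,t})\le1/50$.

(ii) Under $\pi_1$, with probability at least $1-C_0e^{-T}$, we have $\min_uS_u\le0$ and every decoy has $S_u>1/b$.

(iii) $\rE(\min_uS_u)_-\le C_0T\sqrt k$ under both priors, and $\rE(\min_uS_u)_+\le C_0\sqrt k$ under $\pi_1$.
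\end{lem}

\begin{proof}
\emph{Case 1: $kb^2<T^2$.}
Take $N=2T$, $p_0=p_1=1$, and $a_1=0$. Note that $t\le3k$.
The divergence is at most $Nt\log\cosh\gamma\le3Tk\gamma^2\le3c_0^2$, which gives (i) for small $c_0$.
There are no decoys, and $\Pr[\min_uS_u>0]\le2^{-2T}$ under $\pi_1$. This gives (ii).
Each $S_u$ has variance at most $3k$ and nonnegative mean, and the mean is zero under $\pi_1$.
Thus (iii) follows from $(\min_uS_u)_-\le\sum_u(S_u)_-$ and $(\min_uS_u)_+\le(S_1)_+$.

\emph{Case 2: $kb^2\ge T^2$.}
Put $a:=b/T$ and $a_1:=a$.
For $T_0$ large and $c_0\le1$, we have $1/a\le\sqrt k$, $a_0\le5a/4$, and $k/2\le t\le2k$.
Below, $s$ ranges over the possible values of a sum of $t$ signs, and $B(s)$ is its probability when the signs are fair.
Since $k\ge T_0^2$, Stirling's formula gives an absolute $c_1>0$ such that
\begin{align}
\sqrt k\,B(s)\le2\quad\text{for all }s,\qquad\sqrt k\,B(s)\ge c_1\quad\text{for }|s|\le3\sqrt k. \label{eq:binom}
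\end{align}
Let $D:=2e^3/c_1$, and define
\begin{align*}
N:=\bigl\lceil e^{-T}b\sqrt k\cosh^kb\bigr\rceil,\qquad p_\nu:=\frac{Db\sqrt k\cosh^ka_\nu}{N}.
\end{align*}
For $T_0$ large, the number inside the ceiling is at least one, $\log N\le kb^2$, and
\begin{align*}
p_\nu\le D\exp\bigl(T+2kb^2/T^2-5kb^2/12\bigr)\le1/2.
\end{align*}
The sum of $t$ draws from $Q_\theta$ has mass function $q_\theta(s)=B(s)e^{\theta s}\cosh^{-t}\theta$.
For $0\le\theta\le b$, the assumption on $t$ gives $\cosh^{k-t}\theta\in[1/e,e]$. We therefore have
\begin{gather}
Np_\nu q_{a_\nu}(s)=Db\sqrt k\,B(s)\,e^{a_\nu s}\cosh^{k-t}a_\nu, \label{eq:cont}\\
e^{-1}b\sqrt k\,B(s)\,e^{bs-T}\le Nq_b(s)\le2e\,b\sqrt k\,B(s)\,e^{bs-T}. \label{eq:decoy}
\end{gather}

(i) Under $\pi_\nu$, the $S_u$ are i.i.d.\ with mass function $f_\nu=(1-p_\nu)q_b+p_\nu q_{a_\nu}$.
Let $g:=p_1q_{a_1}-p_0q_{a_0}$, so that $f_1-f_0=g-(\sum_sg(s))q_b$.
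We have $\sum_sq_b^2/f_0\le2$, and $(\sum_sg)^2\le\sum_sg^2/f_0$ by Cauchy--Schwarz. Hence
\begin{align}
\KL(P_{1,t}\|P_{0,t})\le N\sum_s\frac{(f_1(s)-f_0(s))^2}{f_0(s)}\le6N\sum_s\frac{g(s)^2}{f_0(s)}. \label{eq:chi}
\end{align}
The derivative of $e^{\theta s}\cosh^{k-t}\theta$ in $\theta$ is the function itself times $s+(k-t)\tanh\theta$.
On $[a_1,a_0]$ we have $|k-t|\tanh\theta\le4a/b^2\le1/a$.
Writing $z:=as$, we obtain from \eqref{eq:cont}, the mean value theorem, and \eqref{eq:decoy} that
\begin{align*}
N|g(s)|&\le Cb\sqrt k\,B(s)\,\frac\gamma a\,(1+|z|)\max\{e^z,e^{5z/4}\},\\
Nf_0(s)&\ge cb\sqrt k\,B(s)\bigl(e^{T(z-1)}+\min\{e^z,e^{5z/4}\}\bigr).
\end{align*}
The square of the maximum divided by the last parenthesis is at most $e^{3z/4}$ for $z\le0$ and at most $e^3$ for $0\le z\le2$.
For $z\ge2$ and $T\ge7$, it is at most $e^{5z/2-Tz/2}\le e^{-z}$.
Together with \eqref{eq:binom}, this shows $Ng(s)^2/f_0(s)\le Cb(\gamma/a)^2e^{-a|s|/2}$.
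The right side of \eqref{eq:chi} is thus at most $C(b/a)(\gamma/a)^2=Cc_0^2$, with $C$ independent of $c_0$.
This proves (i) for small $c_0$.

(ii) The interval $[-2/a,0]$ contains at least $1/(2a)$ values of $s$.
By \eqref{eq:binom} and \eqref{eq:cont}, the expected number of contenders with $S_u\le0$ is at least $Dc_1be^{-3}/(2a)=T$.
By independence, there is none with probability at most $e^{-T}$.
By \eqref{eq:decoy}, the expected number of decoys with $S_u\le1/b$ is at most $4eb\sum_{s\le1/b}e^{bs-T}\le Ce^{-T}$.

(iii) For $x\ge0$ and either prior, \eqref{eq:binom}--\eqref{eq:decoy} give
\begin{align*}
\Pr[\min_uS_u\le-x]\le Cb\sum_{s\le-x}e^{as}\le CTe^{-ax}.
\end{align*}
Integrating over $x$ and using $1/a\le\sqrt k$ proves the first bound.

For the second, turning every coordinate into a decoy increases the minimum stochastically, so assume that all are decoys.
The expected number of sums in $[\sqrt k,3\sqrt k]$ is then at least $cb\sqrt k\,e^{b\sqrt k-T}\ge cT\ge1$.
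So the minimum has a median at most $3\sqrt k$.
It is a function of $t$ independent vectors, and changes by at most $2$ when one vector changes.
Its variance is therefore at most $t$, and $\rE(\min_uS_u)_+\le3\sqrt k+\sqrt t\le5\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The condition on $\Lambda$ implies $n\ge\kappa^{10}$.

\emph{Upper bound.}
Take $r^*=\sqrt{V^*}$ in Theorem~\ref{thm:upper}.
Lemma~\ref{lem:var} and a union bound give $\Delta_n\le\sqrt{2(\log(2K)+1)/(n-1)}\le4\beta$.
We have $\beta^{3/2}\le1/\sqrt n$, and $\beta^{3/2}\sqrt{\lambda\sqrt n\Delta_n}\le2/\sqrt n$ for $\lambda\le\sqrt n/\kappa^4$.
The remainder in Theorem~\ref{thm:upper} is thus at most
\begin{align*}
\sqrt{\log(2\log K)/m}+224/\sqrt n.
\end{align*}
Together with $m\le n$ and \eqref{eq:trivial}, this proves the upper bound.
For a data-independent regularizer, use $\Delta_n=0$.

\emph{Lower bound: the construction.}
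Fix an integer $T\ge T_0$, to be chosen from $A$.
The notation $o(\cdot)$ refers to $K\to\infty$ with $T$ fixed, and is uniform in $n$, $m$, and the learner. Put
\begin{align*}
M:=\lfloor\kappa^{1/4}\rfloor,\quad R:=\lfloor\log M\rfloor,\quad N':=\lfloor K^{1/16}\rfloor,\quad k:=\frac nR,\quad b^2:=\min\left\{\frac{\kappa^2}{4n},\frac Rm\right\}.
\end{align*}
For large $K$ we have $kb^2\ge1$ and $\rho/3\le b\le1$.
Take $N,a_0,a_1,\gamma,\pi_0,\pi_1$ from Lemma~\ref{lem:prior}.

A hypothesis is a tuple $h=(j,u_0,u_1,\dots,u_R)\in[M]\times[N']\times[N]^R$, and we call $j$ its \emph{group}.
For large $K$,
\begin{align*}
\log|\cH|\le\log M+\kappa^2/16+nb^2+RT\le\kappa^2.
\end{align*}
A sample $x$ consists of a \emph{block} $I\in[R]$, signs $Y_{j,u}$ for $j\in[M]$ and $u\in[N]$, and signs $Z_u$ for $u\in[N']$.
With $w_j:=1/2+j/(2M)$, the loss is
\begin{align*}
\ell(h,x):=\frac12+\frac{Y_{j,u_I}+w_jZ_{u_0}}{4}\in[0,1].
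\end{align*}
A distribution $\cP$ is specified by parameters $\theta_{j,i,u}$.
The block $I$ is uniform. Given $I=i$, all signs are independent, $Y_{j,u}\sim Q_{\theta_{j,i,u}}$, and the $Z_u$ are fair.

We draw the parameters at random.
Choose $j^*$ uniformly from $[M]$.
Then draw the vectors $(\theta_{j,i,u})_{u\in[N]}$ independently over $(j,i)$, from $\pi_1$ if $j=j^*$ and from $\pi_0$ otherwise.
For every outcome,
\begin{align}
L^*(h)=\frac12+\frac1{4R}\sum_{i=1}^R\tanh\theta_{j,i,u_i}\in\Bigl[L_0,L_0+\frac b4\Bigr],\qquad L_0:=\frac12+\frac{\tanh a_1}{4}. \label{eq:risk}
\end{align}
Until the last step, probabilities and expectations include this prior.

Call the sequence of blocks \emph{balanced} if, for each $i$, the numbers of occurrences of $i$ among the first $n$ and among all $n+m$ samples are both within $2/b^2$ of $k$.
The means of these counts lie in $[k,k+1/b^2]$.
By Chebyshev's inequality and a union bound, the sequence is unbalanced with probability at most $3nb^4=o(1)$.
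It is independent of the parameters.
Given a balanced sequence and $j^*$, Lemma~\ref{lem:prior} applies independently to each pair $(j,i)$, at both sample sizes.

\emph{The learner misses the good group.}
Condition on a balanced sequence.
The sums of the $Y_{j,u}$ within blocks are sufficient for the parameters.
Compare the law of the $n+m$ samples given $j^*$ with their law when all vectors are drawn from $\pi_0$.
By Lemma~\ref{lem:prior}(i), the divergence is at most $R/50$.
This also bounds the mutual information between $j^*$ and the samples.
By Fano's inequality, $\hat h$ lies in group $j^*$ with probability at most $(R/50+\log2)/\log M\le1/50+o(1)$.
Outside this group, \eqref{eq:risk} gives $L^*(h)-L_0\ge(\tanh a_0-\tanh a_1)/4\ge\gamma/10$.
Removing the conditioning, we obtain for large $K$
\begin{align}
\rE[L^*(\hat h)-L_0]\ge\gamma/20. \label{eq:learner}
\end{align}

\emph{A suitable scale selects the good group.}
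Now consider only the first $n$ samples.
Let $S_{j,i,u}$ be the sum of $Y_{j,u}$ over those in block $i$, and let $U_u$ be the sum of $Z_u$ over all of them.
We have $16V^*(h)=1+w_j^2-(\rE_{\cP}Y_{j,u_I})^2$, so $4\sqrt{V^*(h)}$ is within $b^2$ of $(1+w_j^2)^{1/2}$.
By Lemma~\ref{lem:var}, $\max_h|\sqrt{V_n(h;X^n)}-\sqrt{V^*(h)}|\le3\beta$ with probability at least $1-2/K$.
On this event, for all $h$ and $\lambda\le\kappa$,
\begin{align}
4n\Bigl(L(h;X^n)+\frac{\lambda}{\sqrt n}\sqrt{V_n(h;X^n)}-\frac12\Bigr)
=\sum_{i=1}^RS_{j,i,u_i}+w_jU_{u_0}+\lambda\sqrt{n(1+w_j^2)}+\zeta(h), \label{eq:obj}
\end{align}
where $|\zeta(h)|\le\kappa\sqrt n(12\beta+b^2)\le13\kappa^2$.

Define the constant $\Gamma:=-\rE\min_uU_u/\sqrt n$. For large $K$,
\begin{align*}
\kappa/5\le\Gamma\le\kappa/\sqrt8.
\end{align*}
The upper bound is Hoeffding's maximal inequality.
For the lower bound, note that $\kappa\le n^{1/10}$.
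The normal approximation to binomial tails~\cite[Chapter VII]{Feller} then gives $\Pr[U_1\le-\kappa\sqrt n/4]=K^{-1/32+o(1)}$.
Hence $\min_uU_u\le-\kappa\sqrt n/4$ with probability $1-o(1)$.
The minimum has variance at most $n$ by the Efron--Stein inequality, so $\Gamma\ge\kappa/4-1$.

The competing scale is
\begin{align*}
\lambda^*:=\Gamma\sqrt{1+w_{j^*}^2}\big/w_{j^*}\in[\sqrt2\,\Gamma,\sqrt5\,\Gamma]\subseteq[0,\kappa]\subseteq[0,\Lambda].
\end{align*}
It depends on $j^*$ but not on the samples.
The function $\varphi(w):=-\Gamma w+\lambda^*\sqrt{1+w^2}$ satisfies $\varphi'(w_{j^*})=0$ and $\varphi''\ge\Gamma/2$ on $[0,1]$. Thus
\begin{align}
\varphi(w_j)-\varphi(w_{j^*})\ge\frac{\Gamma}{16M^2}\ge\frac{\kappa^{1/2}}{80}\qquad(j\ne j^*). \label{eq:margin}
\end{align}
With probability $1-o(1)$, we also have
\begin{align*}
\bigl|\min_uU_u+\Gamma\sqrt n\bigr|\le\kappa^{1/3}\sqrt n,\qquad
\sum_{j,i}\bigl(\min_uS_{j,i,u}\bigr)_-+\sum_i\bigl(\min_uS_{j^*,i,u}\bigr)_+\le\kappa^{1/3}\sqrt n.
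\end{align*}
The first bound follows from Chebyshev's inequality.
The second follows from Markov's inequality: given a balanced sequence, Lemma~\ref{lem:prior}(iii) bounds the mean of its left side by $2C_0TMR\sqrt k=2C_0TM\sqrt{Rn}=o(\kappa^{1/3}\sqrt n)$.

Let $\Omega$ be the event on which these two bounds and \eqref{eq:obj} hold, so that $\Pr[\Omega]=1-o(1)$.
On $\Omega$, with $\lambda=\lambda^*$, the minimum of \eqref{eq:obj} over group $j^*$ is at most $\sqrt n(\varphi(w_{j^*})+3\kappa^{1/3})$.
Over any other group $j$ it is at least $\sqrt n(\varphi(w_j)-3\kappa^{1/3})$.
By \eqref{eq:margin}, $h_{\lambda^*}$ lies in group $j^*$ on $\Omega$ once $K$ is large.

\emph{Within the good group, it selects contenders.}
Call block $i$ \emph{successful} if the event of Lemma~\ref{lem:prior}(ii) holds for $(S_{j^*,i,u})_u$.
Suppose that $\Omega$ holds and that the coordinate $u_i$ of $h_{\lambda^*}$ is a decoy in a successful block.
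Replace $u_i$ by a minimizer of $S_{j^*,i,u}$.
This lowers the first sum in \eqref{eq:obj} by more than $1/b\ge2\kappa^4$, and changes the other terms by at most $26\kappa^2$.
For large $K$, this contradicts the optimality of $h_{\lambda^*}$.
So on $\Omega$, only unsuccessful blocks contribute to $L^*(h_{\lambda^*})-L_0$, each by at most $b/(4R)$.
By Lemma~\ref{lem:prior}(ii) and \eqref{eq:risk},
\begin{align}
\rE[L^*(h_{\lambda^*})-L_0]\le\frac b4\bigl(C_0e^{-T}+o(1)\bigr). \label{eq:competitor}
\end{align}

\emph{Conclusion.}
Since $A\ge1$ and $L^*_{\min}\ge L_0$,
\begin{align*}
\cE(\hat h)-A\,\cE(h_{\lambda^*})\ge(L^*(\hat h)-L_0)-A(L^*(h_{\lambda^*})-L_0).
\end{align*}
A supremum over $\cP$ is at least the prior average. Therefore \eqref{eq:learner} and \eqref{eq:competitor} give
\begin{align*}
\Pi_A(K,[0,\Lambda])\ge b\left(\frac{c_0}{20T^{3/2}}-\frac A4\bigl(C_0e^{-T}+o(1)\bigr)\right).
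\end{align*}
Take $T=\lceil C\log(2A)\rceil$ with $C$ large, and then take $K_0(A)$ large.
The right side is at least $c_0b/(40T^{3/2})$, and $b\ge\rho/3$.
For a data-independent regularizer, take $r(h)=(1+w_j^2)^{1/2}/4$.
Then \eqref{eq:obj} holds with $\zeta=0$, and the same proof applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
Comparing $h_0$ and $h_{\lambda_0}$ on the additional samples costs at most $\sqrt{\log2/(2m)}$.
With \eqref{eq:trivial}, this gives the upper bound in (i).

For the lower bounds, apply Lemma~\ref{lem:prior} with $k=n$ and $b^2=\min\{\kappa^2/(4n),1/m\}$.
Then $b\ge\rho'/2$, and the lemma covers both $t=n$ and $t=n+m$.
Let $\cH=\{0,1,\dots,N\}$, which has at most $K$ elements for large $K$.
A sample consists of independent signs $Y_u\sim Q_{\theta_u}$, $u\in[N]$. Define
\begin{align*}
\ell(u,x):=\frac{1+Y_u}{2}\quad(u\ge1),\qquad\ell(0,x):=\frac12+\frac{\tanh a_0+\tanh a_1}{4}.
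\end{align*}
Every excess risk is at most $b/2$.
Draw $\nu$ uniformly from $\{0,1\}$, and then draw $\theta$ from $\pi_\nu$.
Put $\varepsilon:=C_0e^{-T}+2/K$, and assume $\varepsilon\le1/10$.

Suppose that $\nu=0$.
Then hypothesis $0$ is optimal, and all others have excess risk at least $\gamma/10$.
By Hoeffding's inequality, with probability at least $1-2/K$, the average of each $Y_u$ over the first $n$ samples is within $2\beta$ of its mean.
These averages then have absolute value at most $5\beta/2\le1/2$, so $V_n(u;X^n)\ge3/16$.
The penalty of $u\ge1$ at scale $\lambda_0$ thus exceeds $\beta$, whereas $L(u;X^n)\ge L^*(u)-\beta$.
Hypothesis $0$ has no penalty, and so $h_{\lambda_0}=0$.

Suppose that $\nu=1$.
By Lemma~\ref{lem:prior}(ii), with probability at least $1-C_0e^{-T}$, the unregularized rule selects a contender, and contenders are optimal.
Whenever a contender exists, hypothesis $0$ has excess risk at least $\gamma/10$.

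Let $\lambda^*=\lambda_0$ if $\nu=0$, and $\lambda^*=0$ if $\nu=1$.
By sufficiency, Lemma~\ref{lem:prior}(i), and Pinsker's inequality, the laws of $X^{n+m}$ given $\nu=0$ and $\nu=1$ are within $1/10$ in total variation.
Averaging over the prior, we get
\begin{align}
\Pr[\cE(h_{\lambda^*})>0]\le\varepsilon,\qquad
\Pr\Bigl[\cE(\hat h)\ge\frac\gamma{10}\Bigr]\ge\frac12\Bigl(\frac9{10}-\varepsilon\Bigr)\ge\frac25. \label{eq:two}
\end{align}
The price is therefore at least $\gamma/25-A\varepsilon b/2$.
Taking $T=\lceil C\log(2A)\rceil$ and $K$ large proves (i).

For (ii), take $T=\lceil C\log(1/\delta)\rceil$ and $K$ large, so that $\varepsilon\le\delta/15$.
By Markov's inequality, the pairs $(\nu,\theta)$ for which $h_{\lambda^*}$ is suboptimal with probability above $\delta$ have prior mass at most $1/15$.
By \eqref{eq:two}, some other pair satisfies $\Pr[\cE(\hat h)\ge\gamma/10]\ge2/5-1/15=1/3$.
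\end{proof}

\subsection{Proof of Corollary~\ref{cor:dim}}
\begin{proof}
By Dudley's entropy bound, unregularized minimization has expected excess risk at most $C\sqrt{d/n}$.
For the other upper bound, run Algorithm~\ref{algo} on a $1/(4n)$-net of the ball of size at most $K=(12n)^d$.
Rounding $h_\lambda$ to the net changes $L$ and $L^*$ by at most $1/(4n)$, and $\sqrt{V_n}$ by at most $\sqrt2/(4n)$.
Since $\lambda\le\sqrt n$, the rounded point minimizes the objective over the net to within $1/n$, and Theorem~\ref{thm:upper} applies to it.
We have $\kappa^2\le2d\log n\le2d^2$, and the assumptions give $\kappa^6\le8n$ and $\lambda\kappa^4\le4\sqrt n$.
The calculation in the proof of Theorem~\ref{thm:main} bounds the remainder by $\sqrt{\log(4d^2)/m}+C/\sqrt n$.

For the lower bound, let $(\cH_0,\ell_0)$ be the problem constructed for Theorem~\ref{thm:main} with $K=2^d$.
By a volume argument, the unit ball contains points $z_h$, $h\in\cH_0$, at mutual distance at least $1/2$.
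Put $\chi(z):=(1-16\|z\|^2)_+^3$ and
\begin{align*}
\ell(z,x):=1+c_2\sum_{h\in\cH_0}\chi(z-z_h)\bigl(\ell_0(h,x)-3\bigr).
\end{align*}
At most one term is nonzero at any $z$.
Hence $\ell$ satisfies the assumptions for a small absolute constant $c_2>0$.

Let $F(h)\le2$ be the regularized objective of $h$ under $\ell_0$.
The regularized objective of $z$ under $\ell$ equals $1+c_2\sum_h\chi(z-z_h)(F(h)-3)$.
Its minimizers are exactly the points $z_h$ for which $h$ minimizes $F$.
The same formula holds for the true risks.
In particular, the true risk does not increase if the output of a learner is moved to the nearest $z_h$.
The price of the smooth problem is thus at least $c_2$ times the price of $(\cH_0,\ell_0)$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
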